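# Exact Delay Margins for Non-Overshooting Control and State Estimation of the One-Phase Stefan Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines the exact range of gains for which a delayed feedback melts a prescribed volume without overshoot. The plant is the one-phase Stefan problem in a bounded Lipschitz domain of any dimension, heated by a nonnegative boundary flux of fixed profile. The controller reads the melted volume or the total energy through an unknown time-varying delay and acts through a constant delay. Its prediction horizon is at most the bound on the total delay. If the energy is read, or if the liquid starts at the melting temperature, overshoot is avoided for all such delays if and only if the linearization at the final melt pool has a real characteristic root. Convergence is then exponential.

Two questions of Koga, Bresch-Pietri and Krstic on the one-dimensional problem are also answered. For their delay compensated controller with an initially idle heater, the admissible delay mismatch is computed exactly, which proves their conjecture that overestimating the delay is safer than underestimating it. For a melting interface with a known upper bound, measured with a known constant delay of any length, an exponentially convergent observer of the current state is given with its exact gain range.

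**Keywords:** Stefan problem, time delay systems, non-overshooting control, obstacle problem, state estimation

## 1 Introduction

### 1.1 Background

The one-phase Stefan problem models a liquid that melts an adjacent solid. It is valid only while the liquid stays above the melting temperature, which is normally ensured by keeping the heat input nonnegative. Melting is then irreversible, so an overshoot cannot be corrected. Delay is the obvious threat to this requirement, and a stability margin gives no protection against it.

In one dimension, Koga, Diagne and Krstic [2] designed backstepping state feedback and observer-based output feedback. Koga, Bresch-Pietri and Krstic [1] compensated an actuator delay, and showed that a delay mismatch is tolerated when the gain is sufficiently small. They left two questions open. From simulations, they conjectured that model validity is more sensitive to an underestimated delay than to an overestimated one. They also asked for an observer that uses a delayed measurement of the interface.

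Later work treats sampling [3], actuator dynamics and barrier functions [4], tracking [5], and extremum seeking with a known delay [6], all in one dimension. In two dimensions there are results on local controllability with surface tension [7] and on Riccati feedback [8], which involve neither delay nor a sign constraint. Stability margins of predictor feedback are studied in [9], and sensor delay for reaction-diffusion equations on a fixed domain in [10]. None of these works gives a necessary and sufficient condition for a delayed Stefan loop to respect its physical constraints.

### 1.2 Results and contributions

The main result, Theorem 1, is such a condition. It holds in any dimension, for large setpoint changes, and with no regularity assumption on the free boundary.

Its simplest case is already new. Take a slab with diffusivity $\alpha$, initially at the melting temperature. Let the heat flux, in units of melted length per unit time, be $c\,[s_r-s(t-h)]_+$, where $s$ is the interface position. From any $s_0\in(0,s_r)$, the interface converges to $s_r$ if and only if

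$$0<c\le \max_{0<\gamma<\pi^2\alpha/(4s_r^2)}\ \gamma\,e^{-\gamma h}\cos\!\big(s_r\sqrt{\gamma/\alpha}\big).$$

This law needs no temperature measurement, observer or predictor. Two further results concern the slab.

- Theorem 2 gives the exact interval of prediction horizons for which the controller of [1], started from an idle heater, keeps the model valid for all admissible data. This interval always extends farther above the true delay than below it.
- Theorem 3 gives an observer for a bounded melting interface under a known constant sensor delay. It converges for every admissible initial temperature, uniformly in the heat input.

The central step is to show that the liquid acts as a distributed delay. Its kernel is always dominated by that of the final melt pool, and this bound is asymptotically attained.

Several classical ideas are used. Integrating the temperature in time is due to Duvaut [13]; see also [14]. That the final pool depends only on the total input is familiar from Hele-Shaw flow [15]. For linear delay equations, the real-root criterion for positivity is standard [11, 12]. The ratio argument in Section 7 and the comparison argument in Section 8 are adapted from that theory. The energy deficit is the barrier function of [4], corrected here for heat that the sensor has not yet seen.

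### 1.3 Organization

Section 2 describes the model and Section 3 states the main result, which is proved in Sections 4–7. Delay mismatch is treated in Section 8 and the observer in Section 9. Section 10 evaluates the margins numerically, and Section 11 concludes.

## 2 Description of the Physical Process

Let $u$ be the temperature above the melting point, in units in which the diffusivity, heat capacity and latent heat equal one. For a slab $(0,L)$ receiving the flux $p(t)$, the model is

$$u_t=u_{xx}\ \ (0<x<s(t)),\quad -u_x(0,t)=p(t),\quad u(s(t),t)=0,\quad \dot s(t)=-u_x(s(t),t).\tag{1}$$

Initial data for (1) always satisfy $s_0>0$, with $u_0\ge0$ Lipschitz and $u_0(s_0)=0$. The model is *valid* as long as $u\ge0$. If $p\ge0$ is piecewise continuous and locally bounded, then (1) has a unique classical solution while $s<L$, with $u\ge0$ and $\dot s\ge0$ [4, 17].

In a bounded connected Lipschitz domain $\Omega\subset\mathbb R^n$ we use the enthalpy $\eta=u+\chi$. Here $u=(\eta-1)_+$, and $\chi=\min\{\eta,1\}$ is the liquid fraction. The model is

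$$\eta_t=\Delta u\ \text{ in }\Omega,\qquad \partial_\nu u=p(t)g\ \text{ on }\partial\Omega,\qquad \eta(0)=\eta_0.\tag{2}$$

**Assumption 1.** The functions $\eta_0$ and $g$ are bounded and nonnegative, and $\int_{\partial\Omega}g=1$.

Write $(\cdot,\cdot)$ for the product of $L^2(\Omega)$, and set $a(\varphi,\psi)=\int_\Omega\nabla\varphi\cdot\nabla\psi$ and $\ell(\varphi)=\int_{\partial\Omega}g\varphi$. We use the following standard facts [14, 16]. For locally bounded measurable $p\ge0$, problem (2) has a unique weak solution

$$\eta\in C([0,\infty);L^1)\cap L^\infty_{\rm loc}(L^2)\cap H^1_{\rm loc}((H^1)'),\qquad u\in L^2_{\rm loc}(H^1),$$

which satisfies

$$\langle\eta_t,\varphi\rangle+a(u,\varphi)=p\,\ell(\varphi),\qquad \varphi\in H^1(\Omega).\tag{3}$$

Moreover, $\eta\ge0$, $\eta$ is nondecreasing with respect to the input $p$, and $\chi$ is nondecreasing in time. The slab is the case $\eta=(1+u)\mathbf 1_{\{x<s(t)\}}$, $\ell(\varphi)=\varphi(0)$.

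Define the melted volume, the sensible heat and the delivered heat by

$$m(t)=\int_\Omega\chi,\qquad U(t)=\int_\Omega u,\qquad P(t)=\int_0^tp.$$

For $t<0$ they are given their values at $t=0$. In the slab, $m=s$. Taking $\varphi=1$ in (3) gives the energy balance

$$m(t)+U(t)=\int_\Omega\eta_0+P(t).\tag{4}$$

## 3 Control Problem Statement

### 3.1 Control law

The objective is $m(t)\to m_r$ and $u\to0$, under the physical constraints $p\ge0$ and $m\le m_r$. By (4), the initial energy must not exceed $m_r$. We therefore impose the setpoint restriction of [1, 2].

**Assumption 2.** $Y_0:=m_r-\int_\Omega\eta_0>0$ and $m_r<|\Omega|$.

The command $q$ reaches the plant as $p(t)=q(t-h_a)$. The sensor delivers $y(t-h_s(t))$, where

$$y=m+\sigma U,\qquad 0\le\sigma\le1.$$

Thus $\sigma=0$ measures only the melted volume, and $\sigma=1$ measures the total energy.

**Assumption 3.** The delay $h_a>0$ is constant, $h_s(\cdot)\ge0$ is measurable, and $d(t):=h_a+h_s(t)\le h$.

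Sampled and reordered measurements are covered by this assumption. The heater is idle until a time $t_0\ge0$, that is, $q(t)=0$ for $t<t_0$. Afterwards,

$$q(t)=c\left[m_r-y(t-h_s(t))-\int_{t-D}^tq(\theta)\,d\theta\right]_+,\tag{5}$$

with gain $c>0$ and prediction horizon $D\ge0$. For $D=0$ this is proportional control. For $\sigma=1$ and $h_s=0$, without the positive part, it is the law of [1].

On successive intervals of length $h_a$, (5) is a Volterra equation with a Lipschitz nonlinearity and known data. The closed loop therefore has a unique global solution, with $0\le q\le cm_r$. The heat that remains to be commanded is

$$Y(t)=Y_0-\int_{-\infty}^tq.$$

### 3.2 Linearization at the final melt pool

Let $w_r$ minimize

$$\tfrac12a(\varphi,\varphi)+(1-\eta_0,\varphi)-Y_0\,\ell(\varphi)\quad\text{over }\ \varphi\in H^1(\Omega),\ \varphi\ge0.\tag{6}$$

Adding a constant $k$ to $\varphi$ adds $k(|\Omega|-m_r)$ to this functional. It is therefore coercive on the admissible set, and the minimizer exists and is unique. We call $\{w_r>0\}$ the *final melt pool*; Lemma 1 justifies the name.

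The pool may be irregular, so we define the heat flow on it variationally. For $0\le w\in H^1(\Omega)$, let $V[w]$ be the closure in $H^1(\Omega)$ of

$$\{\varphi\in H^1(\Omega):\ |\varphi|\le Cw\ \text{ for some constant }C\}.$$

Lattice operations are continuous in $H^1$. Hence $V[w]$ is stable under $\varphi\mapsto\varphi_+$ and under $\varphi\mapsto\min\{\varphi,\psi\}$ for $0\le\psi\in H^1$. It is dense in $L^2(\{w>0\})$, since it contains $\varphi\min\{kw,1\}$ for smooth $\varphi$ and all $k>0$.

By the Beurling–Deny criteria [18], the form $a$ on $V[w]$ defines a self-adjoint operator $A_w$ whose semigroup is positive and contractive in $L^\infty$. Set

$$\rho_w(\theta)=e^{-\theta A_w}\mathbf 1_{\{w>0\}},\qquad G_w(\theta)=\ell(\rho_w(\theta)),\qquad\theta>0.$$

Both take values in $[0,1]$ and, by the semigroup property, are nonincreasing in $\theta$. The number $G_w(\theta)$ is the fraction of a unit heat pulse that is still in $\{w>0\}$ after time $\theta$.

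For $w=w_r$ we write $V,\rho,G$, and we denote by $\lambda_1$ the bottom of the spectrum of $A_{w_r}$. With $u_0=(\eta_0-1)_+$, put $U_0(t)=(u_0,\rho(t))$ for $t>0$ and $U_0(t)=\int_\Omega u_0$ for $t\le0$. Lemma 1 shows that $\lambda_1>0$, and the spectral theorem gives

$$G(t)+U_0(t)\le Ce^{-\lambda_1t},\qquad t>0.\tag{7}$$

For $0\le D\le h$, define

$$H(\theta)=\begin{cases}0,&0<\theta<D,\\1,&D<\theta<h,\\(1-\sigma)G(\theta-h),&\theta>h,\end{cases}\qquad N(\gamma)=1+\gamma\int_0^\infty H(\theta)e^{\gamma\theta}d\theta\in[1,\infty].\tag{8}$$

The *linearization* is obtained by fixing the liquid domain at the final pool, counting the heat that leaves it as melted volume, and taking $d\equiv h$. Its characteristic equation for modes $e^{-\gamma t}$ is

$$\gamma=cN(\gamma).\tag{9}$$

Define the critical gain

$$c^*=\sup_{\gamma>0}\frac{\gamma}{N(\gamma)}>0.\tag{10}$$

If $H=0$, then $c^*=\infty$. Otherwise $\gamma/N(\gamma)$ is upper semicontinuous and tends to zero at $0$ and at $\infty$, so the supremum is finite and attained. Also, $N$ is continuous on $[0,\gamma]$ whenever $N(\gamma)<\infty$. Hence (9) has a positive root if and only if $c\le c^*$. Its smallest root $\gamma_c$ is also the smallest positive solution of $cN(\gamma)\le\gamma$.

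### 3.3 Main result

**Theorem 1.** Let Assumptions 1–3 hold and let $0\le D\le h$. Consider the closed-loop system (2), (5).

**(i)** Suppose that $c\le c^*$ and, if $\sigma<1$, that

$$(1-\sigma)\,\gamma_c\int_0^\infty U_0(t_0-h+\theta)\,e^{\gamma_c\theta}d\theta<Y_0.\tag{11}$$

Then, for every sensor delay allowed by Assumption 3, $m(t)<m_r$ for all $t$. Moreover, there are $M,b>0$, independent of that delay, such that

$$m_r-m(t)+\|u(t)\|_{L^1(\Omega)}+q(t)\le Me^{-bt}.\tag{12}$$

**(ii)** If in addition $d\equiv h$, then $-t^{-1}\log Y(t)\to\gamma_c$.

**(iii)** Suppose that $c>c^*$ and $d\equiv h$. Then, for every $t_0$, the volume $m(t)$ exceeds $m_r$ in finite time and stays above it.

Condition (11) holds for every $t_0$ when $u_0=0$. Thus, if $u_0=0$ or $\sigma=1$, overshoot is avoided for all admissible delays if and only if $c\le c^*$.

**Corollary 1.** For the slab with $m_r=s_r$, the critical gain does not depend on the initial state, and

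$$N(\gamma)=1+e^{\gamma h}-e^{\gamma D}+(1-\sigma)e^{\gamma h}\left(\frac1{\cos(s_r\sqrt\gamma)}-1\right).\tag{13}$$

If $\sigma=1$, the last term is absent. If $\sigma<1$, the formula holds for $\gamma<\lambda_1=\pi^2/(4s_r^2)$, and $N(\gamma)=\infty$ otherwise. For $c\le c^*$, every initial state satisfying Assumption 2 satisfies (11) once $t_0$ is large enough.

*Proof.* The minimizer of (6) is $w_r(x)=\int_x^{s_r}(x'-x)(1-\eta_0(x'))\,dx'$ on $[0,s_r]$, and zero beyond. By Assumption 2 it is strictly decreasing on $[0,s_r]$. Hence $V$ consists of the functions that vanish on $[s_r,L]$.

For $0<\gamma<\lambda_1$, the function $\varphi=\int_0^\infty e^{\gamma\theta}\rho(\theta)\,d\theta$ solves $-\varphi''-\gamma\varphi=1$ with $\varphi'(0)=\varphi(s_r)=0$. So $\gamma\varphi(0)=1/\cos(s_r\sqrt\gamma)-1$, which gives (13). If $\sigma<1$, then $N$ blows up at $\lambda_1$, so $\gamma_c<\lambda_1$. By (7), the left side of (11) tends to zero as $t_0\to\infty$. ∎

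Sections 4–7 contain the proof of Theorem 1.

## 4 Transformation into a Distributed Delay

### 4.1 Change of variables

In this section $p\ge0$ is an arbitrary locally bounded input. Let $w(t)=\int_0^tu(\tau)\,d\tau$. Integration of (3) gives

$$a(w,\varphi)+(u+\chi-\eta_0,\varphi)=P(t)\,\ell(\varphi),\qquad\varphi\in H^1(\Omega).\tag{14}$$

Since $u(1-\chi)=0$ and $\chi$ is nondecreasing, we have $\chi(t)=1$ almost everywhere on $\{w(t)>0\}$.

**Lemma 1.** (a) If $P(t)\le Y_0$, then $w(t)\le w_r$.

(b) If $P(t)\uparrow Y_0$, then $w(t_j)\to w_r$ in $H^1$ along a sequence $t_j\uparrow\infty$.

(c) $|\{w_r>0\}|\le m_r$ and $\lambda_1>0$.

*Proof.* The minimizer satisfies

$$a(w_r,\varphi)+(1-\eta_0,\varphi)\ge Y_0\,\ell(\varphi)\qquad\text{whenever }w_r+\varphi\ge0.\tag{15}$$

(a) Take $\varphi=(w(t)-w_r)_+$ in (14) and (15), and subtract. As $\chi=1$ where $\varphi>0$,

$$a(\varphi,\varphi)+(u,\varphi)\le(P-Y_0)\,\ell(\varphi)\le0.$$

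So $\varphi$ is constant. By (4), $|\{w(t)>0\}|\le m(t)\le m_r<|\Omega|$, and the constant is zero.

(b) Let $\zeta=w_r-w(t)\ge0$. Taking $\varphi=-\zeta$ in (14) and (15) yields

$$a(\zeta,\zeta)+(1-\chi,\zeta)\le(u,\zeta)+(Y_0-P)\,\ell(w_r).$$

The term $(u,\zeta)=-\frac12\frac d{dt}\|\zeta\|_{L^2}^2$ is nonnegative and integrable on $(0,\infty)$. Hence both terms on the left tend to zero along some sequence $t_j$. Since $\int(1-\chi)\ge|\Omega|-m_r$, Poincaré's inequality shows that the mean $\bar\zeta$ satisfies

$$(|\Omega|-m_r)\,\bar\zeta\le(1-\chi,\zeta)+C\|\nabla\zeta\|_{L^2}.$$

Thus $\zeta(t_j)\to0$ in $H^1$.

(c) Apply (b) to any input with total heat $Y_0$. The sets $\{w(t_j)>0\}$ increase to $\{w_r>0\}$ and have measure at most $m_r$. All elements of $V$ therefore vanish on a fixed set of positive measure, and Poincaré's inequality gives $\lambda_1>0$. ∎

### 4.2 Bounds on the sensible heat

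**Lemma 2.** (a) If $P(t)\le Y_0$, then

$$U(t)\le U_0(t)+\int_0^tG(t-\tau)p(\tau)\,d\tau.\tag{16}$$

(b) For $t\ge t'\ge0$,

$$U(t)\ge\int_{t'}^tG_{w(t')}(t-\tau)p(\tau)\,d\tau.\tag{17}$$

(c) In the situation of Lemma 1(b), $G_{w(t_j)}(\theta)\to G(\theta)$ for every $\theta>0$.

*Proof.* For (a), take $W=w_r$ and $t'=0$. For (b), take $W=w(t')$. We may assume $t>t'$. Fix $\varepsilon>0$ and put $\psi(\tau)=\rho_W(t+\varepsilon-\tau)$. This is a smooth $V[W]$-valued function with $0\le\psi\le1$ and $\psi_\tau=A_W\psi\ge0$. Testing (3) with $\psi$ gives

$$\Big[(u,\psi)+(\chi,\psi)\Big]_{t'}^t=\int_{t'}^t\Big\{p\,\ell(\psi)+(u,A_W\psi)-a(u,\psi)+(\chi,\psi_\tau)\Big\}d\tau.\tag{18}$$

(a) By Lemma 1(a), $w(\tau)\in V$ for $\tau\le t$. Since $V$ is closed, $u(\tau)=w_\tau\in V$ for almost every $\tau\le t$. Therefore $(u,A_W\psi)=a(u,\psi)$. As $\chi$ and $\psi$ are nondecreasing in $\tau$,

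$$\int_0^t(\chi,\psi_\tau)\,d\tau\le(\chi(t),\psi(t)-\psi(0))\le\Big[(\chi,\psi)\Big]_0^t.$$

Consequently,

$$(u(t),\rho(\varepsilon))\le U_0(t+\varepsilon)+\int_0^tG(t+\varepsilon-\tau)p(\tau)\,d\tau.$$

By continuity in $L^1$, $u(t)$ vanishes outside the pool. Letting $\varepsilon\to0$ gives (16).

(b) The function $\psi$ vanishes outside $\{w(t')>0\}$, and on that set $\chi(\tau)=1$ for $\tau\ge t'$. So the terms containing $\chi$ cancel in (18).

For $k>0$, the function $u_k=\min\{u,k\psi\}$ belongs to $V[W]$. Since $A_W\psi\ge0$,

$$(u,A_W\psi)\ge(u_k,A_W\psi)=a(u_k,\psi)\ge\int_{\{u<k\psi\}}\nabla u\cdot\nabla\psi.$$

As $k\to\infty$ the last integral tends to $a(u,\psi)$, because $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. Thus (18) gives

$$U(t)\ge(u(t),\psi(t))\ge\int_{t'}^tp\,\ell(\psi)\,d\tau,$$

and (17) follows as $\varepsilon\to0$.

Part (c) is proved in the Appendix. ∎

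## 5 Physical Constraints

We return to the closed loop. The balance (4) reads

$$m(t)+U(t)=m_r-Y(t-h_a).\tag{19}$$

Hence, for $t\ge t_0$, the law (5) becomes

$$q(t)=c\left[Y(t)+\int_{t-d(t)}^tq-\int_{t-D}^tq+(1-\sigma)U(t-h_s(t))\right]_+.\tag{20}$$

Write $(H*q)(t)=\int_0^\infty H(\theta)q(t-\theta)\,d\theta$.

**Lemma 3.** Under the hypotheses of Theorem 1(i), there is $B_0>0$ such that $Y(t)\ge B_0e^{-\gamma_c(t-t_0)}$ for $t\ge t_0$. In particular, $m(t)<m_r$ for all $t$.

*Proof.* As long as $Y(t)\ge0$, inequality (16) gives, with $d=d(t)$,

$$U(t-h_s(t))\le U_0(t-h)+\int_d^\infty G(\theta-d)q(t-\theta)\,d\theta.$$

The kernel equal to $1$ on $(0,d)$ and to $(1-\sigma)G(\theta-d)$ on $(d,\infty)$ is nondecreasing in $d$. We may therefore replace $d$ by $h$ in (20), which gives

$$q\le c\,(Y+H*q+f),\qquad f(t)=(1-\sigma)U_0(t-h).\tag{21}$$

Let $\gamma=\gamma_c$ and define

$$K(\theta)=\int_0^\infty H(\theta+r)e^{\gamma r}dr,\qquad F(t)=\int_0^\infty f(t+r)e^{\gamma r}dr.$$

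Consider the barrier functional

$$B=Y-\gamma\,K*q-\gamma F.$$

We have $K'=-H-\gamma K$, $F'=-f-\gamma F$, and $1+\gamma K(0)=N(\gamma)=\gamma/c$. With $\dot Y=-q$, it follows that

$$\dot B+\gamma B=\gamma\,(Y+H*q+f)-\frac\gamma c\,q\ge0\tag{22}$$

almost everywhere. By (11), $B_0:=B(t_0)=Y_0-\gamma F(t_0)>0$. So $Y\ge B\ge B_0e^{-\gamma(t-t_0)}$ up to the first zero of $Y$, and no such zero exists. Equation (19) gives $m<m_r$. ∎

**Remark 1.** Only an upper bound on $q$ was used. Any command between zero and the right side of (5) also avoids overshoot, so (5) can serve as a safety filter in the sense of [4].

## 6 Stability Analysis

**Lemma 4.** Let $D\ge0$ be arbitrary. If $Y(t)\ge0$ for all $t$, then $Y$ decays exponentially and (12) holds.

*Proof.* Fix $t\ge t_0$ and put $Y_1=Y(t-D)$ and $Y_2=Y(t+1/c)$. For $\tau\in[t,t+1/c]$, equation (20) gives

$$q(\tau)\ge c\big(2Y(\tau)-Y(\tau-D)\big)\ge c\,(2Y_2-Y_1).$$

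Integration yields $Y_1-Y_2\ge2Y_2-Y_1$, that is, $Y_2\le\frac23Y_1$. So $Y$ decays exponentially.

Splitting the integral in (16) at $t/2$ gives

$$U(t)\le U_0(t)+Y_0\,G(t/2)+Y(t/2-h_a),$$

which decays exponentially by (7). So does $m_r-m$, by (19). Finally, $q(t)\le c\,(m_r-m(t-h))$. ∎

Lemmas 3 and 4 prove Theorem 1(i).

**Remark 2.** For the slab with constant delays, the temperature also converges in $H^1$, as in [1]. Take $b=\mu^2<\lambda_1$ in (12). Since $\dot s\ge0$, the function $Ce^{-bt}\sin(\mu(s(t)-x))/\mu$ is a supersolution that dominates $u$ for large $C$. Hence $|u_x(s(t),t)|\le Ce^{-bt}$. The maximum principle for $u_x$ then gives $|u_x|\le Ce^{-bt}\cos(\mu x)/\cos(\mu s_r)$, after enlarging $C$.

## 7 Relation Between the Physical Constraints and the Characteristic Roots

In this section $d\equiv h\ge D$. While $Y\ge0$, the bracket in (20) is nonnegative, so

$$q(t)=c\left(Y(t)+\int_D^hq(t-\theta)\,d\theta+(1-\sigma)U(t-h+h_a)\right).\tag{23}$$

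**Lemma 5.** Suppose that $Y(t)>0$ for all $t$, and let $\Gamma=\liminf_{t\to\infty}q(t)/Y(t)\in[c,\infty]$. Then, for $0<\gamma<\Gamma$,

$$cN(\gamma)\le\Gamma,\qquad c\int_0^\infty H(\theta)e^{\gamma\theta}d\theta\le1.\tag{24}$$

*Proof.* By Lemma 4, $Y\to0$, so $P\uparrow Y_0$. Take $t_j$ from Lemma 1(b), and define $H_j$ by (8) with $G_{w(t_j)}$ in place of $G$. Fix $j$ and $\Theta>h$. For large $t$, (17) and (23) give

$$q(t)\ge cY(t)+c\int_0^\Theta H_j(\theta)q(t-\theta)\,d\theta.\tag{25}$$

Eventually $-\dot Y=q\ge\gamma Y$. Hence, for large $t$ and $0\le\theta\le\Theta$,

$$Y(t-\theta)\ge e^{\gamma\theta}Y(t),\qquad q(t-\theta)\ge\gamma e^{\gamma\theta}Y(t).$$

Dividing (25) by $Y(t)$ therefore gives

$$\Gamma\ge c+c\gamma\int_0^\Theta H_j(\theta)e^{\gamma\theta}d\theta.$$

Integrating (25) over $(t,\infty)$ instead gives

$$Y(t)\ge c\int_0^\Theta H_j(\theta)Y(t-\theta)\,d\theta\ge cY(t)\int_0^\Theta H_j(\theta)e^{\gamma\theta}d\theta.$$

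Let $j\to\infty$, using Lemma 2(c) and $0\le H_j\le1$. Then let $\Theta\to\infty$. ∎

*Proof of Theorem 1(ii).* If $\Gamma<\infty$, letting $\gamma\uparrow\Gamma$ in (24) gives $cN(\Gamma)\le\Gamma$. So in all cases $\Gamma\ge\gamma_c$, and $Y(t)\le e^{-(\gamma_c-o(1))t}$. Lemma 3 gives the matching lower bound. ∎

*Proof of Theorem 1(iii).* Since $c^*<\infty$, we have $H\ne0$. Thus $D<h$ or $\sigma<1$. Suppose, for a contradiction, that $Y\ge0$ for all time.

We first show that $Y$ cannot vanish. Otherwise, let $t^*$ be its first zero, so that $q=0$ almost everywhere after $t^*$.

- If $D<h$, then (23) gives $q(t)\ge cY(t-h)>0$ on $(t^*+D,t^*+h)$, a contradiction.
- If $\sigma<1$, then (23) forces $u(t)=0$ for $t\ge t^*$. Testing (3) with compactly supported functions shows that $\eta$ is constant for $t\ge t^*$. By (4), so is $P$. This contradicts $P(t^*+h_a)-P(t^*)=Y(t^*-h_a)>0$.

So Lemma 5 applies. Since $H\neq0$, the second inequality in (24) shows that $\Gamma<\infty$. The first then gives $c\le\Gamma/N(\Gamma)\le c^*$, a contradiction.

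Hence $Y$ becomes negative. There are then $t'$ and $\delta>0$ with $P(t')=Y_0+\delta$ and $m_r+\delta<|\Omega|$. Consider the solution whose input is cut off at $t'$. Lemma 2(a), applied with the setpoint $m_r+\delta$, shows that its sensible heat tends to zero. Its melted volume therefore tends to $m_r+\delta$. By monotonicity with respect to the input, the closed-loop volume is at least as large. Since $m$ is nondecreasing, the proof of Theorem 1 is complete. ∎

## 8 Robustness to Delay Mismatch

We now study the controller of [1] itself, with no saturation and with any horizon $D\ge0$. The plant is (1) with $p(t)=q(t-h)$, where $h>0$ is the true delay, written $D+\Delta D$ in [1]. The law is

$$q(t)=c\left(s_r-s(t)-\int_0^{s(t)}u\,dx-\int_{t-D}^tq\right)\ \ (t\ge0),\qquad q(t)=0\ \ (t<0).\tag{26}$$

Let $z$ solve $\dot z=-cz-cz(t-h)$ with $z(0)=1$ and $z=0$ for $t<0$. Explicitly,

$$z(t)=\sum_{0\le j\le t/h}\frac{(-c)^j(t-jh)^j}{j!}\,e^{-c(t-jh)}.$$

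Define

$$\begin{aligned}D_-&=\min\{D\in[0,h]:\ c(1+e^{\gamma h}-e^{\gamma D})\le\gamma\ \text{ for some }\gamma>0\},\\ D_+&=\inf\{t>0:\ z(t)=0\}\in(h,\infty].\end{aligned}$$

The set defining $D_-$ is an interval containing $h$. It is closed, because the admissible $\gamma$ stay in a compact subset of $(0,\infty)$ when $D$ stays away from $h$.

**Theorem 2.** Fix $c,h>0$ and $D\ge0$. For the closed-loop system (1), (26), with data satisfying Assumption 2, the following are equivalent.

(a) $q(t)\ge0$ for all $t$, for one and hence for every choice of data.

(b) For every setpoint and initial state, the solution is global and satisfies $u\ge0$.

(c) $D_-\le D\le D_+$.

When they hold, $s(t)<s_r$ for all $t$, and (12) and Remark 2 apply. Moreover, for all $c$ and $h$,

$$h-D_-<\frac{e^{-ch}}c\le D_+-h.\tag{27}$$

The second inequality is an equality if $ch\,e^{ch}\ge1$, and

$$\frac{D_+-h}{h-D_-}\sim e\,c\,h\qquad\text{as }ch\to\infty.\tag{28}$$

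By (27), whenever an underestimate of the delay is tolerated, so is an overestimate of the same size. This proves the conjecture of [1, Section 9.2] for an initially idle heater. Overestimation is nevertheless not always safe, since both margins are exponentially small in $ch$.

### 8.1 Equation for the input

By the energy balance, which holds for inputs of either sign,

$$q(t)=c\left(Y(t)+\int_{t-h}^tq-\int_{t-D}^tq\right).\tag{29}$$

Differentiating, as in [1], gives $q=cY_0\,\xi$. Here $\xi$ is the unique solution supported in $[0,\infty)$ of

$$\mathcal L\xi:=\dot\xi+c\xi+c\xi(\cdot-h)-c\xi(\cdot-D)=\delta_0,$$

where $\delta_t$ denotes the Dirac mass at $t$. In particular, the sign of $q$ does not depend on the data.

### 8.2 Underestimated delay: $D\le h$

Apply Theorem 1 with $\sigma=1$, $h_a=h$ and $t_0=0$. By (13), $c\le c^*$ is equivalent to $D\ge D_-$.

In that case the saturation in (5) is inactive by (23). So (5) and (26) have the same solution, and (a) holds together with the convergence claims.

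Conversely, a nonnegative solution of (26) solves (5). If $D<D_-$, Theorem 1(iii) gives $s(t)>s_r$ for some $t$. Then (26) gives $q(t)<0$, a contradiction.

### 8.3 Overestimated delay: $D>h$

On $[0,D]$ we have $\xi=z$. If $D>D_+$, then $\dot z(D_+)=-cz(D_+-h)<0$, so $\xi$ changes sign.

Let $D\le D_+$. Then $z$ is nonnegative and nonincreasing on $[0,D]$. For $z_D=z\mathbf 1_{[0,D]}$, direct computation gives $\mathcal Lz_D=\delta_0-\nu$, where

$$\nu=z(D)\,\delta_D+c\,z(t-D)\mathbf 1_{(D,2D)}(t)-c\,z(t-h)\mathbf 1_{(D,D+h)}(t).$$

For $t\in(D,D+h)\subset(D,2D)$ we have $0<t-D<t-h<D$, and so $z(t-D)\ge z(t-h)$. Hence $\nu\ge0$. Since $\nu$ is supported in $[D,2D]$, the series

$$z_D*(\delta_0+\nu+\nu*\nu+\cdots)$$

is locally finite. Its sum is nonnegative and is mapped to $\delta_0$ by $\mathcal L$, so it equals $\xi$. This proves (a).

Equation (29) now gives $q\le cY$, and therefore $Y(t)\ge Y_0e^{-ct}>0$. Lemma 4 gives the convergence claims.

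### 8.4 Model validity

We have shown that (a) and (c) are equivalent, and they imply (b) by Section 2.

Suppose that (a) fails. Then there are $t_1<t_2$ and $\kappa,C>0$, independent of the data, such that

$$\int_{t_1}^{t_2}p=-\kappa Y_0,\qquad|p|\le CY_0\ \text{ on }[0,t_2].$$

Take $u_0=0$ and $s_0=s_r/2$, so that $Y_0=s_0$. Assume that the solution exists with $u\ge0$ on $[0,t_2]$. Then $\dot s\ge0$, and the energy balance gives $s\le(1+Ct_2)Y_0$. The maximum principle gives $u\le CY_0(s(t)-x)$. Therefore

$$\kappa Y_0=(s+U)(t_1)-(s+U)(t_2)\le U(t_1)\le\tfrac12C(1+Ct_2)^2Y_0^3.$$

This is false for small $s_r$, so (b) fails.

### 8.5 Comparison of the margins

By rescaling time in the scalar equations, we may take $c=1$. For $h<t<D_+$,

$$\frac d{dt}(e^tz)=-e^tz(t-h)\ge-e^h,$$

with equality for $t\le2h$. Since $e^hz(h)=1$, we get $D_+-h\ge e^{-h}$, with equality if $e^{-h}\le h$.

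Let $\delta=h-D_-$. By the definition of $D_-$ and Jensen's inequality, some $\gamma\ge1$ satisfies

$$\delta\,e^{\gamma(h-\delta/2)}\le\int_{h-\delta}^he^{\gamma\theta}d\theta\le1-\frac1\gamma.\tag{30}$$

If $\gamma\ge2$, then $\gamma(h-\delta/2)\ge h$, so $\delta e^h<1$. If $\gamma<2$, then $\delta e^{h-\delta/2}<\frac12$. Hence $\delta<\frac12$ and $\delta e^h<\frac12e^{1/4}<1$. This proves (27).

As $h\to\infty$ we thus have $\delta\to0$, and (30) gives

$$\delta\le(\gamma-1)e^{-\gamma(h-\delta)}\le\frac{e^{-(h-\delta)}}{e\,(h-\delta)}.$$

Conversely, for large $h$, the right inequality in (30) holds with $\gamma=1+1/h$ and with $e^{-h-1}/(h+1)$ in place of $\delta$. So $\delta\sim e^{-h}/(eh)$. This proves (28) and completes the proof of Theorem 2. ∎

## 9 State Estimation Under Sensor Delay

Consider the plant (1) with a known, piecewise continuous, locally bounded flux $p\ge0$. Assume that $s(t)\le\bar s$ for all $t$, with $\bar s$ known. The only measurement is $s(t-h)$, available for $t\ge h$, where $h>0$ is known.

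The observer is a copy of the plant on the half-line, with its own moving boundary:

$$\hat u_t=\hat u_{xx}\ \ (0<x<\hat s),\quad-\hat u_x(0,t)=p(t)+v(t),\quad\hat u(\hat s,t)=0,\quad\dot{\hat s}=-\hat u_x(\hat s,t).\tag{31}$$

The injection is

$$v(t)=c\,[s(t-h)-\hat s(t-h)]_+\ \ (t\ge h),\qquad v(t)=0\ \ (t<h).$$

The observer starts from $\hat u=0$ and any $\hat s_0\in(0,s_0]$. Both temperatures are extended by zero.

**Theorem 3.** Suppose that

$$0<c\le\max_{0<\gamma<\pi^2/(4\bar s^2)}\gamma\,e^{-\gamma h}\cos(\bar s\sqrt\gamma).\tag{32}$$

Then $\hat s(t)\le s(t)$ for all $t$, and

$$(s(t)-\hat s(t))^2+\|u(t)-\hat u(t)\|_{L^1}\le M\big(s_0-\hat s_0+\|u_0\|_{L^1}\big)e^{-ct},\tag{33}$$

where $M$ depends only on $c$ and $\bar s$. For any larger gain, the observer fails to converge for some such plant.

*Proof.* In this proof, $Y=(s+U)-(\hat s+\hat U)$ is the energy error. Thus $\dot Y=-v$ and $Y_0=s_0-\hat s_0+\|u_0\|_{L^1}$. If $Y_0=0$, the two systems coincide, so let $Y_0>0$. Let $G$, $H$ and $\lambda_1$ be those of the slab $(0,\bar s)$ with $\sigma=D=0$. Then (32) says that $c\le c^*$, and it implies $c<\lambda_1$.

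**(i) Ordering.** Define $Z(x,t)=\int_x^\infty(x'-x)\,\eta(x',t)\,dx'$, and define $\hat Z$ in the same way. From (1),

$$Z_t=u=Z_{xx}-\mathbf 1_{\{Z>0\}},\qquad-Z_x(0,t)=s+U.$$

So $\zeta=Z-\hat Z$ satisfies

$$\zeta_t=\zeta_{xx}-\big(\mathbf 1_{\{Z>0\}}-\mathbf 1_{\{\hat Z>0\}}\big),\quad-\zeta_x(0,t)=Y,\quad0\le\zeta(x,0)\le Y_0(\bar s-x)_+.\tag{34}$$

Where $\zeta<0$, the bracket is nonpositive. Testing (34) with $\min\{\zeta,0\}$ shows that $\zeta\ge0$, and hence $\hat s\le s$, as long as $Y\ge0$.

**(ii) Positivity of $Y$.** Let $r\ge0$ solve the heat equation on $(0,\bar s)$ with flux $v$ at $0$, value zero at $\bar s$, and zero initial data. By duality, $\int r\,dx=G*v$.

While $Y\ge0$, the maximum principle on $\{x<\hat s(t)\}$ gives $\hat u\le u+r$. Hence

$$0\le s-\hat s=Y+\hat U-U\le Y+G*v.$$

Evaluating at $t-h$ gives $v\le c\,(Y+H*v)$, which is (21) with $f=0$. The barrier computation (22) shows that $Y>0$ for all time.

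**(iii) Decay of $Y$.** By (34), $\zeta$ lies below the solution of the heat equation on $(0,\bar s)$ with the same initial data, flux $Y$ at $0$, and value zero at $\bar s$. In particular, $\zeta$ is bounded. Also,

$$\frac d{dt}\int\zeta\,dx=Y-(s-\hat s),\qquad\int_t^\infty(s-\hat s)\,d\tau=\frac1c\int_{t+h}^\infty v\,d\tau\le\frac{Y(t)}c.$$

So $Y$ is integrable. Being nonincreasing, it tends to zero, and then $\zeta\to0$ by the same comparison. Integrating the first identity over $(t,\infty)$ gives

$$I(t):=\int_t^\infty Y\,d\tau\le\frac{Y(t)}c=-\frac{\dot I(t)}c.$$

Hence $I(t)\le Y_0e^{-ct}/c$. Since $Y(t)\le cI(t-1/c)$ for $t\ge1/c$, we obtain $Y(t)\le Y_0e^{1-ct}$ for all $t\ge0$.

**(iv) Estimation error.** With $\mu=\sqrt c$, comparison in (34) gives

$$\zeta(x,t)\le Y_0\,e^{1-ct}\,\frac{\sin(\mu(\bar s-x))}{\mu\cos(\mu\bar s)},\qquad 0\le x\le\bar s.$$

On the other hand, $\zeta(\hat s,t)=Z(\hat s,t)\ge\frac12(s-\hat s)^2$. This bounds the first term in (33). For the second,

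$$\|u-\hat u\|_{L^1}=U-\hat U+2\int(\hat u-u)_+\,dx\le Y+2\,G*v.$$

We have $G(\theta)\le Ce^{-\lambda_1\theta}$ with $\lambda_1>c$, and $\int_k^{k+1}v\le Y_0e^{1-ck}$. Summing over unit intervals gives $G*v\le C'Y_0e^{-ct}$, which proves (33).

**(v) Larger gains.** Let the plant rest at $s\equiv\bar s$, with $u=p=0$, and let $\hat s_0<\bar s$. Then (31) is the closed loop of Theorem 1 with $\sigma=D=0$, $h_a=h$ and $s_r=\bar s$. If $c>c^*$, the estimate $\hat s$ passes $\bar s$. Being nondecreasing, it does not converge to $\bar s$. ∎

## 10 Numerical Evaluation

The following values come from the formulas above; no PDE simulation is involved. For the true delay $h=60$ s used in [1, Section 9.2], Theorem 2 gives:

| Gain $c$ | $D_-$ | $D_+$ |
|---|---|---|
| $0.01\ \mathrm s^{-1}$ | $42.1$ s | $114.9$ s |
| $0.1\ \mathrm s^{-1}$ | $59.9987$ s | $60.025$ s |

The simulations in [1] combine these gains with $D=30$ s and $D=90$ s, and report a positive input in three of the four cases. With an initially idle heater, the input stays nonnegative for all time only for $c=0.01\ \mathrm s^{-1}$ and $D=90$ s. For example, with $c=0.1\ \mathrm s^{-1}$ and $D=90$ s, it changes sign at $t\approx60.025$ s.

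For the zinc strip of [1], with $\alpha=4.53\times10^{-5}\ \mathrm{m^2/s}$, $s_r=0.15$ m and $h=120$ s, proportional feedback of the interface has the critical gain $c^*\approx8.5\times10^{-4}\ \mathrm s^{-1}$.

## 11 Conclusions

For the feedback laws (5) with $D\le h$, a scalar characteristic equation computed on the final melt pool gives the exact gain threshold for overshoot, in any dimension. At or below the threshold, and under (11), the loop converges for every admissible sensor delay. Above it, the constant worst-case delay always causes overshoot. In one dimension, the same analysis leads to the exact mismatch interval of the controller in [1] and to an observer under sensor delay.

Some cases are not covered. When $\sigma<1$, horizons $D>h$ are not classified. In dimension $n\ge2$ the regulated quantity is the volume, while the shape is determined by (6) and cannot be prescribed. The observer assumes melting only, so its use for sea ice would require an extension to interfaces that also recede.

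## Appendix. Proof of Lemma 2(c)

The statement is an instance of monotone convergence of forms [19]. We give a direct proof, because convergence of traces is needed.

The spaces $V_j=V[w(t_j)]$ increase and lie in $V$. If $\varphi\in H^1$ and $0\le\varphi\le Cw_r$, then $\min\{\varphi,Cw(t_j)\}\in V_j$. By Lemma 1(b), these functions converge to $\varphi$ in $H^1$. So $\bigcup_jV_j$ is dense in $V$, and the $H^1$-orthogonal projections $\Pi_j$ onto $V_j$ converge strongly to the identity on $V$.

Define $R:L^2(\Omega)\to V$ by

$$a(R\psi,\varphi)+(R\psi,\varphi)=(\psi,\varphi),\qquad\varphi\in V,$$

and define $R_j$ in the same way with $V_j$. Then $R_j=\Pi_jR$. On $L^2(\Omega)$ these operators are self-adjoint with spectrum in $[0,1]$, and $R_j\to R$ strongly.

Fix $\theta>0$. The function $k(x)=x^{-1}e^{\theta-\theta/x}$, with $k(0)=0$, is continuous on $[0,1]$. By polynomial approximation, $k(R_j)1\to k(R)1$ in $L^2$. Therefore

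$$\rho_{w(t_j)}(\theta)=\Pi_jR\,k(R_j)1\ \longrightarrow\ R\,k(R)1=\rho(\theta)\quad\text{in }H^1(\Omega).$$

Applying the continuous functional $\ell$ finishes the proof. ∎
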